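# Non-blocking Search Trees with Three Updates per Operation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the non-blocking chromatic tree of Brown, Ellen and Ruppert, an insertion or deletion makes one localized update and then rebalances for as long as necessary. We ask how many updates a single operation really has to make, and what a limit on this number costs in height.

We give a non-blocking, linearizable binary search tree in which every operation performs at most three successful updates, each involving a constant number of nodes. Failed attempts, which change nothing, are not bounded. For any fixed $\varepsilon>0$, the height is at most $(1+\varepsilon)\log_2(n+1)+O(c)$, where $n$ is the current number of keys and $c$ is the largest number of operations that have been in progress at once.

We also prove that the term linear in $c$ is necessary for deterministic, comparison-based trees with constant-size connected updates, provided that each insertion adds its own key and does not publish it beforehand. In any such tree, $c$ processes can either produce height $\Omega(c)$ with only $c$ keys or make one insertion perform infinitely many successful updates.

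## 1 Introduction

Balanced binary search trees (BSTs) are hard to make concurrent, because a change at a leaf can require repairs all the way to the root. Relaxed balance deals with this by cutting the repairs into small pieces that may be interleaved. The tree update template of Brown, Ellen and Ruppert [5] makes each piece atomic without locks. As in [5], an *operation* is an Insert, Delete or Get on a set of keys, and an *update* atomically replaces a connected part of the tree by changing one pointer. We call an update *localized* if that part has constant size.

The template's main application is a chromatic tree whose height exceeds $O(\log n)$ only by a term linear in the number of unfinished operations. Its operations perform an amortized constant number of updates. An individual operation has no such guarantee. Even running alone, it may perform $\Theta(\log n)$ rebalancing steps. Under contention it also repairs the violations that other operations put on its search path, and it stops only when it finds the path free of them.

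Suppose instead that each operation may stop after a fixed number of successful updates. Can the tree stay balanced? Sequential trees with constant worst-case update cost are well known, but their analyses assume that an operation's repairs and its change to the set happen together. In an asynchronous system, arbitrarily many other operations can run between the two. An adversarial scheduler can therefore make an operation use up its updates on imbalance that others created.

### Our Contributions

- We give a BST in which every Insert and Delete performs at most **three** successful localized updates, in every execution (Section 5). It is linearizable and non-blocking, and Get uses only reads. Its height is $(1+\varepsilon)\log_2(n+1)+O(c)$ for any fixed $\varepsilon>0$, where $c$ is the peak contention so far. The algorithm is not told $n$ or $c$, and it uses no global rebuilding. We know of no earlier non-blocking balanced tree with a constant worst-case number of localized updates per operation.

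- We prove that height $\Omega(\log n+c)$, for $n\ge c$, is unavoidable whenever each operation performs **finitely many** successful localized updates (Section 4). The number may depend on $n$, on $c$ or on the whole execution. The bound applies to deterministic, comparison-based trees in which insertions are neither announced nor completed by other processes. This class contains our tree and the chromatic tree. Within it, no finite allowance gives an asymptotically smaller worst-case height than three updates do.

- We show that, in the same class, an allowance of one update per operation forces height $\Omega(n)$.

Our tree is not wait-free, since failed updates are retried. Also, our height bound uses peak contention, whereas that of [5] uses current contention. The two give the same bound in terms of the number of processes.

## 2 Related Work

Chromatic trees are due to Nurmi and Soisalon-Soininen [15]. Boyar, Fagerberg and Larsen [2] proved their constant amortized rebalancing cost. Fagerberg, Jensen and Larsen [10] gave a relaxed tree with amortized constant rebalancing whose height, once it is back in balance, is $(1+\varepsilon)\log_2 n+1$. Ko [12] bounded the amortized step complexity of a modified non-blocking chromatic tree, and Wrench et al. [16] recently added augmentation to the tree of [5]. None of these results bounds the number of updates made by one operation by a constant.

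The B+tree of Braginsky and Petrank [3] keeps all leaves at the same depth, but splits and joins can cascade, and processes help one another to complete them. The wait-free red-black tree of Natarajan, Savoie and Mittal [14] also uses helping, and every modifying operation works its way down from the root. Censor-Hillel, Petrank and Timnat [6] showed that some data types have no wait-free implementation without helping, although a simple set type has one. Our lower bound is similar in spirit, but the obstacle is the shape of the representation rather than the data type.

In the sequential setting, Driscoll et al. [7] obtained a constant number of memory changes per red-black tree operation by lazy recolouring. Levcopoulos and Overmars [13] and Fleischer [11] obtained constant worst-case update time by keeping keys in buckets and spreading rebalancing over later operations. Elmasry et al. [9] handled deletions without global rebuilding. Xing and Aref [17] de-amortize the splits of a B+tree. Our lower bound shows that no scheme in the class of Section 4 can keep both a constant number of updates and height $O(\log n)$ under arbitrary interleaving.

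We borrow list-shaped buckets from [11, 13], and ranks with geometrically growing sizes from the weight-balanced B-tree of Arge and Vitter [1]. Our proof that searches are linearizable follows [5, 8].

## 3 Primitives and the Tree Update Template

Finitely many asynchronous processes share a tree that hangs from a fixed node $entry$. A node's child pointers are mutable, and its other fields are immutable. Besides reads, processes use three primitives that can be implemented from single-word CAS [4].

- LLX$(r)$ returns a snapshot of the child pointers of $r$, or Fail, or Finalized.
- SCX$(V,R,\mathit{fld},\mathit{new})$ succeeds only if no node in $V$ has changed since the caller's last LLX of it. It then atomically stores $\mathit{new}$ in the field $\mathit{fld}$ and finalizes the nodes of $R\subseteq V$.
- VLX$(V)$ makes the same test and changes nothing.

An update *follows the template* [5] if it performs LLXs on a connected set $R$ of nodes and on the node above $R$, and then uses one SCX to replace $R$ by a non-empty tree of new nodes. The subtrees hanging from the new nodes must be exactly those that hung from $R$. We always list $V$ in breadth-first order. An update is *successful* if its SCX changes the tree.

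When all updates follow the template, each successful update is atomic. A node is finalized exactly when it is removed, and a removed node never changes or returns to the tree. The following progress properties also hold [5, Section 4.1].

- **P1:** If infinitely many LLXs are performed, infinitely many return a snapshot or Finalized.
- **P2:** If infinitely many VLXs and only finitely many SCXs are performed, infinitely many VLXs succeed.
- **P3:** If infinitely many updates follow the template, infinitely many succeed.

Height is measured in edges from the root, which is the child of $entry$. Logarithms are to base 2 unless another base is shown.

## 4 A Lower Bound on Height

We consider implementations with the following properties, treating LLX, SCX and VLX as primitives. Fix an integer $k\ge1$.

- **A1 (localized search tree):** The only shared data is a binary tree, changed by template updates that each remove at most $k$ nodes. Each node *holds* at most one key, fixed when the node is created. Each key of the set is held by exactly one node of the tree, and the held keys increase in an in-order traversal. Nodes may also store routing keys and other information.
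- **A2 (no helping):** A successful update leaves the set unchanged, except that an update by Insert$(\kappa)$ may add $\kappa$ and an update by Delete$(\kappa)$ may remove it. The operation then *takes effect*. Insert$(\kappa)$ returns only if $\kappa$ was in the set at some time during the operation, and Delete$(\kappa)$ returns only if $\kappa$ was absent at some time during the operation.
- **A3 (comparisons, no announcements):** The algorithm is deterministic and only copies and compares keys. An Insert does not store its argument in shared memory before the update at which it takes effect.
- **A4 (progress):** An operation that runs alone eventually returns.

An operation may read the whole tree, rebalance anywhere, create any number of nodes and know the number of processes.

**Theorem 1.** *Consider an implementation for $c$ processes and real keys that satisfies A1 to A4. It has an execution in which the set never has more than $c$ keys, and either*

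1. *the tree reaches height at least $\lfloor c/2^{k+1}\rfloor$, or*
2. *one Insert performs infinitely many successful updates and never takes effect.*

Any binary tree holding $n$ keys has height $\Omega(\log n)$. So, for constant $k$ and $n\ge c$, an implementation that rules out the second alternative has worst-case height $\Omega(\log n+c)$ over executions with at most $n$ keys.

Real keys are needed only for the infinite execution. Each finite prefix uses finitely many keys, so it can be reproduced in any infinite ordered universe.

We outline the proof here and give it in full in Appendix A. A run of insertions with no other updates between them can be steered to make the tree deep. The adversary tries to produce such a run by letting processes $p_1,p_2,\dots,p_c$ make one update each, in that order. If some $p_j$ rebalances instead of inserting, the adversary deletes the keys inserted so far and starts again, leaving $p_j$'s operation pending. Either some run is completed or some process rebalances forever. A pending operation must have a suitable key in every later run, so the adversary commits only to an interval for each pending key and keeps these intervals nested.

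The first step of this argument also gives the following.

**Corollary 2.** *If A1 to A4 hold and each operation performs at most one successful update, then $n$ insertions by a single process can produce height at least $\lfloor n/2^{k+1}\rfloor$.*

## 5 A Tree with Three Updates per Operation

Fix a power of two $a\ge256$. We have not optimized the constants.

**Theorem 3.** *There is a linearizable, non-blocking BST that satisfies A1 to A4 with $k=36a$ and has the following properties.*

1. *Get only reads. Each Insert and Delete performs at most three successful updates, each of which removes and creates $O(a)$ nodes.*
2. *If the set has $n$ keys, and at most $c$ operations have been in progress simultaneously so far, then the height is at most*
$$\Bigl(1+\frac{5}{\log a}\Bigr)\log(2n+8c+2)+12c+\log a+38 .$$
*For fixed $a$, the tree has $O(n+c)$ nodes.*

Taking $\log a\ge5/\varepsilon$ gives the bound stated in the introduction.

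### 5.1 Implementation

The tree is a binary encoding of a multiway tree. We call the leaves of the multiway tree *buckets* and its internal nodes *blocks*. Applied to buckets and blocks, the words parent, child and sibling refer to the multiway tree. At a routing node, a search goes left if its key is at most the routing key, and right otherwise.

**Buckets.** A bucket consists of a routing node, its *head*, and two *arms*. The left arm is a chain of *items*, each holding a key, linked by left pointers in decreasing order. The right arm is linked by right pointers in increasing order. Each arm finishes with a dummy *end* node.

A search passes an item if its key lies strictly beyond the item's key in the direction of the arm. Otherwise it stops there. It also stops at an end node. We write $|b|$ for the number of items in bucket $b$. The head stores a unique identifier $b.\mathit{id}$. Every bucket has *rank* 0 and *size* 1.

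**Blocks.** A block of rank $r\ge1$ has one or more children, all of rank $r-1$. It consists of a *header* node above a minimum-height binary tree of routing nodes that separate the children. The header stores the rank, the number of children and two further numbers:

- $\mathit{sum}$, the total size of the children, and
- $\mathit{size}$, the amount the block contributes to its parent's sum.

The size of a non-root block is an estimate of the number of buckets below it, and always lies in $[a^r,3a^r]$. The root's size is unused. Initially the root has rank 1 and a single bucket. This bucket contains a sentinel item $\infty$, which is not part of the set and is never deleted.

A *unit* is a bucket or a non-root block. The *range* of a unit is the set of keys whose search paths enter it. Let $\tau_r=2^{-r-4}$. A non-root block of rank $r$ is

- *heavy* if $\mathit{sum}>(1+\tau_r)\,\mathit{size}$, and
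- *light* if $\mathit{sum}<(1-\tau_r)\,\mathit{size}$.

A bucket is light if it is empty, and it is never heavy.

**Changing the set.** Search$(\kappa)$ reads pointers from $entry$ and returns the node $z$ where it stops, remembering the node before it. Get$(\kappa)$ reports whether $z$ holds $\kappa$. Two updates change the set.

- **AddItem**$(z,\kappa)$ replaces $z$ by an item holding $\kappa$ followed by a copy of $z$.
- **RemoveItem**$(z)$ replaces $z$ and the next node of its arm by a copy of that next node.

Both fail if the remembered node no longer points to $z$.

**Rebalancing steps.** Consider a sequence of rank $r-1$ units with total size at least $a^r$. To *group* it, scan from the left, close a group whenever its total reaches $a^r$, and add any leftover units to the last closed group. Each group becomes a new block of rank $r$ with $\mathit{size}=\mathit{sum}$. Every unit in the sequence has size at most $3a^{r-1}\le a^r$, so the new sizes lie in $[a^r,3a^r]$.

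There are four rebalancing steps.

- **Shift**$(b)$ moves the first four items of the longer arm of $b$ to the front of the other arm. It replaces the head and the first five items of the longer arm by new nodes. The new head has the same identifier, and its routing key is the largest key of the new left arm.
- **Split**$(b)$ applies when both arms are non-empty. It replaces $b$ by two buckets with new identifiers. One has the left arm of $b$ and an empty right arm. The other has an empty left arm and the right arm of $b$. The old routing key is used in both heads and to separate them.
- **Drop**$(b)$ applies to an empty bucket that has a sibling. It removes $b$ and gives its range to an adjacent sibling.
- **Regroup**$(x)$ applies to a non-root block $x$ of rank $r$ that has a sibling. Let $y$ be an adjacent sibling, and let $T=\mathit{sum}(x)+\mathit{sum}(y)$. If $T\ge a^r$, it replaces $x$ and $y$ by the blocks obtained by grouping their children. Otherwise, it replaces them by one block that has all their children and has size $a^r$. The children keep their ranges.

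Split, Drop and Regroup also replace the parent block by a copy that has the new children, the new sum and **the old size**. Thus a change in size moves up by only one rank. We regard this copy as the same block, and a shifted bucket as the same bucket.

If the parent is the root and has rank $L$, the same update handles two special cases. If the new sum exceeds $3a^L$, the children are grouped into blocks of rank $L$ below a new root of rank $L+1$. If $L\ge2$ and only one child is left, that child becomes the root.

### 5.2 The rebalancing algorithm

A *view* for $\kappa$ is a snapshot of the search path for $\kappa$ together with the whole bucket it enters. A process takes a view by performing LLXs on these nodes, starting at $entry$, and then a VLX on all of them. It repeats an LLX that returns Fail. It starts over if an LLX returns Finalized or the VLX fails. The view describes the tree at the time of the successful VLX.

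Each rebalancing step is planned from a view and then carried out using the template. It fails if one of its LLXs returns pointers different from those recorded in the view. Its SCX depends only on the nodes it removes and the node above them, so the rest of the view may be out of date by then.

```
Insert(κ)
  repeat
    z := Search(κ)
    if z holds κ then return False
  until AddItem(z, κ) succeeds
  paid := Nil
  loop
    take a view for κ, and let b be its bucket
    if |b| < 8 or paid ∉ {Nil, b.id} then return True
    else if the lengths of b's arms differ by at least 8 then
      if Shift(b) succeeds then return True
    else if paid = Nil and the view contains a heavy block then
      x := the lowest heavy block in the view
      if Regroup(x) succeeds then paid := b.id
    else if Split(b) succeeds then return True

Delete(κ)
  repeat
    z := Search(κ)
    if z does not hold κ then return False
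  until RemoveItem(z) succeeds
  done := 0
  while done < 2
    take a view for κ
    if the view contains no light unit then return True
    x := the lowest light unit in the view
    while x is an only child do x := the parent of x     ▷ find the target
    if x is a bucket then try Drop(x) else try Regroup(x)
    if this update succeeded then done := done + 1
  return True
```

An Insert succeeds in at most one AddItem, one Regroup, and one Shift or Split. A Delete succeeds in at most one RemoveItem and two rebalancing steps. Either operation may return while its search path is still out of balance.

### 5.3 Proving a bound on the height of the tree

The chromatic tree of [5] repairs the highest violation on a path. We choose the lowest, for the following reason. For each block $v$ on its path, a rebalancing operation either works inside the subtree of $v$ or has seen that $v$ needs no work. (Only children need a separate argument.) In the first case, the operation pays for its own effect on that subtree. In the second, a bound for the subtree follows from the bounds for the children of $v$. So work diverted to a higher rank does no harm at $v$.

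Appendix B uses this observation to prove two invariants.

- **HEAVY:** The total amount by which sums exceed sizes in the subtree of a unit $v$ is at most $3\,\mathit{size}(v)$, regardless of contention.
- **LIGHT:** At least $\mathit{size}(v)/2-4c$ buckets in the subtree of a unit $v$ are non-empty.

HEAVY bounds the number of children of each block, which makes every update localized. LIGHT bounds the rank of the root by $1+\log_a(2n+8c+2)$.

The linear term required by Theorem 1 appears only in the buckets. Each insertion that finishes while its bucket stays long brings the arms closer to equal length. The bucket is therefore roughly halved before it can grow much, and it never has more than $12c+32$ items.

Updates near the root are also rare: $m$ insertions and any number of deletions cause at most $32m(2/a)^r$ successful Regroups of rank $r$ (Lemma 14).

### 5.4 Correctness and Progress

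No update takes a node off the search path for a key unless it removes that node from the tree. Consequently, searches can ignore concurrent updates, as in [5]. Progress needs no bound on total rebalancing. If no operation finishes, each process has at most three successful updates left, so the tree eventually stops changing, and P1 to P3 then give a contradiction. The details are in Appendix B.

## 6 Conclusion

For trees satisfying A1 to A4 with constant $k$, and for $n\ge c$, the best worst-case height is $\Theta(\log n+c)$ when operations may make three successful updates. Any larger finite allowance gives the same answer, while an allowance of one forces linear height.

We do not know whether two updates suffice, or whether peak contention can be replaced by current contention in Theorem 3. We have not analyzed the amortized cost of failed attempts or measured the tree's performance.

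## A Proof of the Lower Bound

Let $M=2^{k+1}$.

**Lemma 4.** *Assume A1. Suppose the set is empty and each subsequent successful update adds one key. Before the $j$th update, for each $j>M$, an adversary chooses two consecutive keys of the set, and the new key must lie between them. Then the adversary can make the height at least $\lfloor j/M\rfloor$ after $j$ updates, for every $j$.*

*Proof.* Let $u$ be a node whose subtree holds at least $M$ keys. We first show that the adversary can add a key to this subtree while keeping $u$ in the tree at the same depth.

At most $2^k-1$ of these keys are held at distance less than $k$ from $u$. The remaining keys, of which there are at least $2^k+1$, lie in at most $2^k$ subtrees rooted at distance $k$ from $u$. So one such subtree, with root $z$, holds two consecutive keys. The adversary chooses them.

The new key must appear between these two in an in-order traversal. Hence the update either removes $z$ or changes a pointer inside the subtree of $z$. If it removes $z$, then the highest removed node is at most $k-1$ edges above $z$, because the removed set is connected and has at most $k$ nodes. In both cases, the changed pointer belongs to $u$ or a descendant of $u$, as required.

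After $M$ updates, let $u$ be the root. After $M$ more updates chosen as above, the subtree of $u$ holds at least $2M$ keys. Since $u$ itself holds at most one, the subtree of some child of $u$ holds at least $M$. Move $u$ to that child and repeat. After $j\ge M$ updates, $u$ has depth $\lfloor j/M\rfloor-1$ and has a child. ∎

Corollary 2 follows by running the insertions one after another. By A2 and A4, the single update of each insertion adds its key.

*Proof of Theorem 1.* We build an execution in rounds. The key of an Insert is *fixed* only when that Insert takes effect. Between rounds, we maintain the following invariant.

> The set is empty. Each process $p_i$ has a pending Insert that has not taken effect, and a non-empty bounded open interval $I_i$, with $I_1\subseteq I_2\subseteq\dots\subseteq I_c$. All choices of pending keys $\kappa_i\in I_i$ give the same execution so far, except for the value of $\kappa_i$ in the local state of $p_i$.

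Initially no process has taken a step, and every $I_i$ is $(0,1)$.

In a round, we do the following for $j=1,2,\dots,c$. Suppose $p_1,\dots,p_{j-1}$ have each made one successful update in this round, and that these updates added their keys. By nesting, all of these keys lie in $I_j$.

Choose a non-empty open interval $J$ whose closure lies in $I_j$ and which contains no key fixed so far. If $j>M$, choose $J$ between the two keys selected by Lemma 4. This is possible because both keys lie in $I_j$ and only finitely many keys have been fixed. Set $I_j:=J$.

Run $p_j$ alone until it completes a successful update. It must do so by A2 and A4, since its key has never been in the set. By A3, every key that $p_j$ can see, apart from its argument, has been fixed. So its comparisons, and hence its steps, are the same for all $\kappa_j\in J$. There are two cases.

**Case 1:** The update adds $p_j$'s key. Fix any $\kappa_j\in J$ and continue with $j+1$. If $j=c$, Lemma 4 gives the first alternative of the theorem, and we stop.

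**Case 2:** The update does not add $p_j$'s key. We say that the round *ends at* $j$. By A3, $\kappa_j$ is still not in shared memory. One at a time, let each of $p_1,\dots,p_{j-1}$ run alone to finish its Insert and then Delete its key. The set is now empty. Give each of these processes a new Insert and the interval $J$. Then $I_1=\dots=I_j=J$, and $J$ lies within every later interval. The invariant is restored.

If we never stop, there are infinitely many rounds. Let $j$ be the largest index at which infinitely many of them end. From some round on, no round ends at a larger index. Thereafter $p_j$ keeps the same pending Insert, which makes a successful update in every round that ends at $j$ and never takes effect.

Each successive interval $I_j$ contains the closure of the next, so by compactness they have a common point. Use it as $\kappa_j$. Processes with larger indices take no more steps, so their keys can be chosen from their final intervals. Every other key is fixed at some finite time. This defines an execution satisfying the second alternative. The set never has more than $c$ keys. ∎

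## B Proofs for the Tree

### B.1 Correctness

The following facts are immediate from the definitions of the updates, by induction on the execution.

**Observation 5.**

1. *Every non-root block of rank $r$ has size in $[a^r,3a^r]$. Every block's sum is the total size of its children.*
2. *The size and range of a non-root block never change. The range of a bucket can only grow.*
3. *A root of rank at least 2 has at least two children.*

If the root has only one child, that child is the bucket containing $\infty$, which is not light. So the climb in Delete stops at a unit that has a sibling. We call this unit the *target*. A non-root block of rank $r$ with one child has sum at most $3a^{r-1}<(1-\tau_r)a^r$. Hence every target is light.

The steps are applicable when they succeed. A bucket with at least 8 items whose arms differ by less than 8 has two non-empty arms, and an arm that is longer than the other by at least 8 has five items to replace. The nodes that witness these conditions, the emptiness of a bucket and the existence of a sibling are all checked by the update.

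**Lemma 6.** *The items are always in search-tree order. A node on the search path for $\kappa$ stays on that path until it is removed.*

*Proof.* We use induction on successful updates. For the second claim, it suffices to check the nodes that hang directly from the removed nodes.

- For AddItem and RemoveItem, such a node follows a copied item. It is reached by the same keys as before.
- For Shift, the same is true of the sixth node of the longer arm. The first node of the other arm was reached by the keys on its side of the old routing key. All of those keys lie strictly beyond the four moved items, so they still reach it.
- Split and Regroup do not change which keys reach a surviving node, and Drop only adds keys.

Next, the second claim implies that every node visited by Search$(\kappa)$ was on the search path for $\kappa$ at some time between the start of the search and the visit. This is true of $entry$. Suppose it is true of $v$, and the search then reads a pointer from $v$ to $v'$. If $v$ is in the tree at that time, then $v$ and $v'$ are both on the path. Otherwise, both were on it just before $v$ was removed, since removed nodes do not change.

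So, when AddItem$(z,\kappa)$ succeeds, $z$ is still on the search path for $\kappa$. It is the node where that path stops, and it does not hold $\kappa$. Thus $\kappa$ is absent and is added in the correct position. The other updates preserve the order by construction. ∎

**Lemma 7.** *The implementation is linearizable.*

*Proof.* Linearize each operation that performs a successful AddItem or RemoveItem at that update. These updates add an absent key and remove a present key, respectively, and no other update changes the set.

Linearize every other completed operation at a time during its last Search when the returned node $z$ was on the search path. Such a time exists by the proof of Lemma 6. At that time, the key is in the set if and only if $z$ holds it. ∎

### B.2 Progress

**Lemma 8.** *The implementation is non-blocking.*

*Proof.* Suppose that, from some time on, processes take infinitely many steps but no operation returns. Each operation makes at most three successful updates, so the tree eventually stops changing.

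After that, every Search terminates. There are finitely many nodes, and pointers form no cycle, because no node is removed before a node that points to it and nodes removed together form a tree. Searches and views that start after the last change see the final tree. Updates planned from them find no mismatch, so they follow the template.

By P3, only finitely many updates are attempted, and hence only finitely many SCXs are performed. Every completed Search or view leads to a return or an attempted update. So each process that takes infinitely many steps is eventually trying forever to take one view, and eventually meets no finalized node. By P1, infinitely many LLXs return snapshots, so infinitely many VLXs are performed. By P2, infinitely many views are completed. This is a contradiction. ∎

### B.3 Bounding the height

Fix an execution. For a non-root block $x$, let $\delta(x)=\mathit{sum}(x)-\mathit{size}(x)$. For a bucket, let $\delta$ be $-1$ if it is empty and $0$ otherwise. Write $\delta^+=\max(\delta,0)$ and $\delta^-=\max(-\delta,0)$. Let $r(x)$ be the rank of $x$, and write $x\preceq v$ if $x$ is $v$ or a unit below $v$. Define
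$$\psi_0=2,\qquad \psi_r=\tfrac12+2^{-r}\quad(r\ge1).$$
Thus $\psi_1=1$. Since $a\ge 256$, we have, for all $r\ge1$,
$$\psi_r-\psi_{r+1}=2^{-r-1},\qquad \tau_r a^r\ge2^{r+2},\qquad\text{and}\qquad \sum_{j\ge1}\tau_j=\tfrac1{16}. \tag{1}$$

**Lemma 9 (HEAVY).** *At all times, every unit $v$ satisfies $\sum_{x\preceq v}\delta^+(x)\le3\,\mathit{size}(v)$.*

*Proof.* For the analysis, give each bucket $b$ a value $\lambda(b)$, which is 0 when the bucket is created. It changes in two ways.

- When an Insert takes a view whose bucket is $b$, $\lambda(b)$ becomes $\max(\lambda(b),j)$. Here $j$ is the rank of the lowest heavy block in the view, or $\infty$ if there is none.
- When a Regroup planned from that view succeeds, $\lambda(b)$ becomes $\infty$, if $b$ still exists.

By the code, Split$(b)$ succeeds only when $\lambda(b)=\infty$. Define
$$H(v)=\bigl|\{\text{buckets } b\preceq v:\lambda(b)>r(v)\}\bigr|+\sum_{x\preceq v}\psi_{r(x)}\,\delta^+(x).$$
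Let $\gamma_0=1$ and $\gamma_r=(1+\tau_r)\gamma_{r-1}+\tau_r$. Then $1+\gamma_r=2\prod_{j=1}^{r}(1+\tau_j)\le2e^{1/16}$, so $\gamma_r<3/2$. Since every $\psi_r$ exceeds $1/2$, it suffices to prove the invariant
$$H(v)\le\gamma_{r(v)}\,\mathit{size}(v). \tag{2}$$

Every bucket satisfies (2) at all times. We also have the following rule.

> **Rule H.** If a non-root block is not heavy and its children satisfy (2), then it satisfies (2).

Indeed, let $v$ be such a block, of rank $r$. A bucket counted in $H(v)$ is also counted for the child of $v$ that contains it. Hence
$$H(v)\le\delta^+(v)+\gamma_{r-1}\,\mathit{sum}(v)\le\bigl(\tau_r+(1+\tau_r)\gamma_{r-1}\bigr)\mathit{size}(v).$$

We now check each kind of event. AddItem, RemoveItem, Shift and Drop do not increase $H$.

**Case 1: a view by an Insert.** $H$ can increase only at units in the view whose rank is less than $j$. None of these is heavy. Apply Rule H to the blocks among them, from the bottom up.

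**Case 2: Split$(b)$.** For each unit above $b$, the first term of $H$ falls by 1, since $\lambda(b)=\infty$ and both new buckets have $\lambda=0$. The parent's sum rises by 1, so the second term rises by at most $\psi_1=1$.

**Case 3: Regroup$(x)$, with sibling $y$ and rank $r$.** Let $g=\delta^+(x)+\delta^+(y)$. Every new block of rank $r$ has $\delta\le0$. The parent's sum changes by $\delta(x)+\delta(y)\le g$ if $T\ge a^r$, and it falls otherwise. So, for each unit above $x$, the second term of $H$ falls by at least $(\psi_r-\psi_{r+1})g=2^{-r-1}g$.

The first term can rise only if an Insert performs this step, and then only by 1, on account of a bucket $b$ below $x$. In that case $x$ is heavy, so $g>\tau_ra^r\ge2^{r+2}$, and $H$ does not rise. Units of rank less than $r$ are unaffected, because the view already made $\lambda(b)\ge r$. The new blocks of rank $r$ satisfy (2) by Rule H.

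Finally, any blocks formed by grouping the root's children have $\delta=0$, so Rule H applies to them too. ∎

**Corollary 10.** *Every block has at most $12a$ children. Every update removes at most $36a$ nodes and creates $O(a)$ nodes.*

*Proof.* By Lemma 9, a non-root block of rank $r$ has sum at most $4\,\mathit{size}\le12a^r$. Each of its children has size at least $a^{r-1}$.

A root of rank $L$ has sum at most $3a^L$, by induction. One update raises its sum by at most $18a^{L-1}$, by Lemma 9, so a new root of rank $L+1$ has sum at most $3a^{L+1}$. A child that becomes the root has just been formed by Regroup, so its sum is at most $3a^{L-1}$.

A block has as many nodes as it has children. An update removes at most three blocks, or at most one block and six bucket nodes. The bound on new nodes follows in the same way. ∎

From now on, $c$ is the largest number of operations simultaneously in progress up to the time under consideration.

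**Lemma 11 (LIGHT).** *At all times, for every unit $v$, at least $\mathit{size}(v)/2-4c$ buckets $b\preceq v$ are non-empty.*

*Proof.* For a non-root block $x$ of rank $r$, let $e(x)=\psi_r\,\delta^-(x)-\tau_r\,\mathit{size}(x)$. For a bucket $b$, let $e(b)=\psi_0\,\delta^-(b)$. A unit that is not light has $e\le0$. Let $E(v)=\sum_{x\preceq v}e(x)$.

Give each Delete a *credit* $q_r$ for every rank $r\ge0$. Credits are initially 0 and change as follows.

- When its RemoveItem succeeds, every $q_r$ becomes 2.
- Suppose it takes a view whose target has rank $j$, and the update planned from this view succeeds later in the execution. At the view, $q_r$ falls by 1 for each $r<j$. At the update, $q_r$ falls by 1 for each $r\ge j$.
- When it takes a view with no light unit, every $q_r$ becomes 0.

Other views do not change credits. Thus $0\le q_0\le q_1\le\dots\le2$, and a Delete that has returned has no credit. Let $Q(v)$ be the sum of $q_{r(v)}$ over all Deletes whose keys lie in the range of $v$. Then $0\le Q(v)\le2c$. We prove the invariant
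$$E(v)\le Q(v). \tag{3}$$

We use two rules.

> **Rule L1.** If a unit is not light and all of its children (if any) satisfy (3), then it satisfies (3).

This holds because $e(v)\le0$, and $Q(v)$ is at least the sum of $Q$ over the children of $v$.

> **Rule L2.** If $v$ is the only child of a non-root block $p$, and $p$ satisfies (3), then $v$ satisfies (3).

To see this, let $p$ have rank $r$ and size $w\ge a^r$. Since $\mathit{size}(v)\le3w/a$,
$$e(p)\ge\tfrac12(1-3/a)w-\tau_rw\ge1 .$$
The units $p$ and $v$ have the same range. Consider a Delete whose key lies in this range and which has $q_r\ne q_{r-1}$. It has $q_r=q_{r-1}+1$, and it is between a view and a successful update whose target has rank $r$. That target stays in the tree from the view until the update, and its range contains the key. So the target is $p$, and the update will remove the current header of $p$. At most one update can do that. Hence $Q(p)\le Q(v)+1$, and
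$$E(v)=E(p)-e(p)\le Q(p)-1\le Q(v).$$

Initially (3) holds. AddItem and Shift do not increase $E$. Split does not increase $E$ for any surviving unit, and both new buckets are non-empty. Four kinds of event remain.

**Case 1: RemoveItem.** For each unit whose range contains the key, $E$ rises by at most 2 and $Q$ rises by 2.

**Case 2: a view that lowers credits.** Only units in the view are affected. If none is light, apply Rule L1 from the bottom up. Otherwise, only units strictly below the target are affected. Apply Rule L1 from the bottom up to those strictly below the lowest light unit. The others form a chain of only children below the target. The target still satisfies (3), so we can apply Rule L2 to them from the top down.

**Case 3: Drop$(b)$.** For each unit above $b$, $E$ loses $e(b)=2$ and gains at most $\psi_1=1$, while $Q$ falls by 1. For the sibling that inherits the range, $E$ is unchanged and $Q$ does not fall.

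**Case 4: Regroup$(x)$, with sibling $y$ and rank $r$.** Let $g$ be $\delta^-(x)+\delta^-(y)$ minus the total $\delta^-$ of the blocks that replace $x$ and $y$.

- If $T\ge a^r$, then $g=\delta^-(x)+\delta^-(y)$, and the total size at rank $r$ changes by $\delta(x)+\delta(y)\ge-g$.
- If $T<a^r$, then $\delta(x)$ and $\delta(y)$ are negative and $g=\mathit{size}(x)+\mathit{size}(y)-a^r\ge a^r$. The total size at rank $r$ falls by exactly $g$.

In both situations, the total of $e$ at rank $r$ falls by at least $(\psi_r-\tau_r)g$, and the parent's $e$ rises by at most $\psi_{r+1}g$. So, for each unit above $x$, $E$ falls by at least
$$(2^{-r-1}-\tau_r)\,g\ \ge\ 2^{-r-2}g\ \ge\ 0 .$$
$Q$ falls only if a Delete performs this step, and then it falls by 1. In that case $x$ is light, so $g\ge\tau_ra^r\ge2^{r+2}$, and $E$ falls by at least 1. Units of rank less than $r$ are unaffected.

If $T\ge a^r$, the new blocks satisfy (3) by Rule L1. Otherwise there is one new block $z$, whose range is the union of the ranges of $x$ and $y$. Using the values for $x$ and $y$ just before the update,
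$$E(z)=E(x)+E(y)-(\psi_r-\tau_r)g\le Q(x)+Q(y)-1\le Q(z).$$

Blocks formed by grouping the root's children satisfy (3) by Rule L1. This completes the proof of (3).

Now let $w=\mathit{size}(v)$. The total size of the rank $j$ units $x\preceq v$ equals $w$ plus the sum of $\delta$ over the units of higher rank in the subtree of $v$. By Lemma 9, this total is at most $4w$. By (1) and (3),
$$\sum_{x\preceq v}\delta^-(x)\le2\Bigl(E(v)+4w\sum_{j\ge1}\tau_j\Bigr)\le4c+\frac w2 .$$
The number of non-empty buckets $b\preceq v$ is $w+\sum_{x\preceq v}\delta(x)$, which is therefore at least $w/2-4c$. ∎

**Lemma 12.** *Every bucket has at most $8c+24$ items when it is created, and at most $12c+32$ items at all times.*

*Proof.* We use induction on the order in which buckets are created. The initial bucket has one item.

Consider a bucket $b$ that satisfies the first claim, and a time $t$ at which it exists. Let $t_0$ be the last time up to $t$ at which $|b|<8$, or the time $b$ was created if there is none. Let $s\le8c+24$ be the value of $|b|$ at $t_0$. Let $i$ and $d$ be the numbers of items added to and removed from $b$ during $(t_0,t]$. Then $d\le s+i$.

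Suppose $\sigma$ Shifts of $b$ have succeeded by time $t$ using views taken after $t_0$. Let $t_1<\dots<t_\sigma$ be the times of those views, and let $t_{\sigma+1}=t$. A Shift replaces the head seen in its view. So exactly one Shift of $b$ succeeds between $t_j$ and $t_{j+1}$, namely the one planned at $t_j$.

Let $D_j$ be the absolute difference between the lengths of the arms at $t_j$. For $j\le\sigma$ we have $D_j\ge8$, and the Shift moves four items out of the arm that was longer at $t_j$. Hence $D_{j+1}$ is at most $D_j-8$ plus the number of items added or removed between $t_j$ and $t_{j+1}$. Also, $D_1$ is at most $s$ plus the number of items added during $(t_0,t_1]$. Since $D_{\sigma+1}\ge0$,
$$8\sigma\le s+i+d\le2(s+i).$$

Consider an Insert that added one of the $i$ items and has returned by time $t$. Ranges of buckets only grow, so all of its views showed $b$, with at least 8 items. Its variable $\mathit{paid}$ was therefore always Nil or $b.\mathit{id}$. It did not split $b$, since $b$ still exists. So it performed one of the $\sigma$ Shifts. At most $c$ of the $i$ Inserts have not returned, and thus
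$$i\le c+\sigma\le c+\frac{s+i}{4}.$$
It follows that $i\le(4c+s)/3\le4c+8$, and so $|b|\le s+i\le12c+32$ at time $t$.

Finally, suppose $b$ is split just after $t$, using a view taken at time $t'$. If $t'<t_0$, then $s<8$, and each arm has at most $s+i\le4c+15$ items. Otherwise, the arms differed by at most 7 at $t'$, and no Shift of $b$ has succeeded since. Each arm then has at most $s/2+i+4\le8c+24$ items. In both cases the new buckets satisfy the first claim. ∎

**Corollary 13.** *The bounds in part 2 of Theorem 3 hold.*

*Proof.* Let the root have rank $L$, and let $v$ be any of its children. At most $n+1$ buckets are non-empty. By Lemma 11,
$$a^{L-1}\le\mathit{size}(v)\le2n+8c+2 .$$
By Corollary 10, a path uses at most $1+\lceil\log(12a)\rceil=\log a+5$ edges to cross a block. By Lemma 12, it uses at most $12c+33$ edges in a bucket. So the height is at most $L(\log a+5)+12c+33$, and substituting $L\le1+\log_a(2n+8c+2)$ gives the stated bound.

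By Lemma 9, there are at most $4\,\mathit{size}(v)/a^j$ units of rank $j$ in the subtree of $v$. The root has $O(a)$ children, and each unit has $O(a)$ nodes apart from its items. So the tree has $O(n+c)$ nodes for fixed $a$. ∎

Theorem 3 follows from Lemmas 6 to 8, Corollaries 10 and 13, and the count of updates in Section 5.2. Properties A2 and A3 are immediate from the code and the proof of Lemma 7. It remains to prove the last claim of Section 5.3.

**Lemma 14.** *In an execution with $m$ Inserts, at most $32m(2/a)^r$ Regroups of rank $r$ succeed.*

*Proof.* Define the *gain* of a Regroup to be $|\delta(x)|+|\delta(y)|$ minus the total $|\mathit{sum}-\mathit{size}|$ of the blocks that replace $x$ and $y$.

If $T\ge a^r$, the gain is $|\delta(x)|+|\delta(y)|$. Otherwise, it is $\mathit{size}(x)+\mathit{size}(y)-a^r$. In both cases it is at least the absolute change in the parent's sum. It is also at least $\tau_ra^r$, because $x$ is heavy or light.

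The total of $|\delta|$ at rank $r$ starts at 0 and rises only when a step of rank $r-1$ changes the sum of a block of rank $r$. So the total gain at rank $r\ge2$ is at most the total gain at rank $r-1$. The total gain at rank 1 is at most the number of Splits and Drops. There are at most $m$ Splits, and no more Drops than Splits. Hence at most $2m/(\tau_ra^r)=32m(2/a)^r$ Regroups of rank $r$ succeed. ∎
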